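# Linear Realization of Epidemic Models with Non-Linear Rates on Networks: An Operator Concavity Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-linear infection and recovery rates are usually put into SIS and bi-virus models by hand. We ask which of them are linear rates in disguise: when can the non-linear ODE be reproduced, to any accuracy on any bounded time interval, by the linear-rate ODE on a larger weighted directed network with hidden nodes? Take one virus, with infection additive over neighbors and recovery depending only on a node's own state. Then this is possible exactly when the infection rates extend to non-negative *operator concave* functions on $[0,\infty)$ and the recovery rates extend to *operator convex* functions there. For general rates, the criterion is approximability by branched continued fractions. If a second virus may circulate among the hidden nodes, every cooperative single-virus model can be reproduced. In contrast, the non-linear bi-virus model can be reproduced exactly when both recovery rates are linear. If the hidden nodes must start healthy, its infection rates must also meet the continued fraction criterion. The main tool is an estimate, independent of network size and rates, that compares the transient response of any SIS network with the steady state of another.

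## I. Introduction and overview

In the network *Susceptible-Infected-Susceptible* (SIS) model of Lajmanovich and Yorke [2], the force of infection at a node and its recovery rate are linear in the infection levels. Yang, Yang and Tang [3] allowed concave infection rates in the model for two competing viruses. Doshi, Mallick and Eun [1] added convex recovery rates and studied the resulting *non-linear bi-virus model* as a monotone dynamical system. Their examples are the infection rate $\ln(1+\alpha x)$ and the recovery rate $(1+x)^k-1$.

These models are presented as generalizations of the linear one. However, a linear model looks non-linear when some of its nodes are not observed. If node $j$ infects node $i$ through an intermediary that recovers quickly, then $i$ feels a force of infection proportional to $x_j/(1+\alpha x_j)$. This is the familiar elimination of a fast vector from a host–vector model. It raises a question about the whole class of models in [1]:

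*Which non-linear infection and recovery rates are produced by linear rates on a larger, partly hidden network?*

***Limitations of existing works.*** Particular non-linear infection rates have been derived from fast pair formation [4], [5], host heterogeneity [6], heterogeneous exposure [7], and the elimination of fast local variables [8]. Interacting contagions are also known to mimic social reinforcement [9]. Each of these works starts from a mechanism and finds the behavior it produces. To our knowledge, the set of models that the linear network ODE can produce has not been determined. To exclude a model one must control all hidden networks, including arbitrarily large ones with no separation of time scales.

***Our contributions.*** We determine this set, for approximation on bounded time intervals.

1. For one virus, the models obtained are those whose force of infection is a limit of branched continued fractions, once recovery is written in linear form (Theorem IV.2). For pairwise rates, this means that the concavity and convexity assumed in [1] hold for *positive semidefinite matrix arguments* (Theorem IV.3).
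2. For pairwise rates on a connected undirected contact graph, undirected networks still produce every operator convex recovery rate, but no non-linear infection rate (Theorem IV.5).
3. A competing virus confined to the hidden nodes removes every restriction on a single-virus model except cooperativity (Theorem V.1).
4. When both viruses are visible, non-linear recovery is never obtained (Theorem V.2). For convex node-wise recovery rates and initially healthy hidden nodes, this remains true for the exact Markov process (Theorem V.3).

***Structure of the paper.*** Sections II and III give the models and define realizability. Section IV treats one virus and Section V treats two. Section VI applies the results to the examples of [1] and compares the methods with earlier ones. Section VII concludes. All proofs are in the appendices.

## II. Preliminaries

### A. Basic Notations

Vector inequalities are entrywise, and $\mathbf 0$, $\mathbf 1$ are the vectors of zeros and ones. We use the maximum norm and write $\sigma(u)=u/(1+u)$. A vector field $V$ is *cooperative* if $V_i$ is non-decreasing in $x_j$ for all $j\ne i$.

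### B. SIS and Bi-Virus Models with Linear rates

A *linear SIS network* has finitely many nodes, infection rates $w_{kl}\ge0$ and recovery rates $d_k\ge0$. Its dynamics are

$$\dot z_k=(1-z_k)\sum_l w_{kl}z_l-d_kz_k. \tag{1}$$

The sum is the *force of infection* at $k$. The network is *undirected* if $w_{kl}=w_{lk}$ for all $k,l$. A *linear bi-virus network* has separate rates for each virus:

$$\begin{aligned}\dot z_k&=(1-z_k-\tilde z_k)\sum_l w_{kl}z_l-d_kz_k,\\ \dot{\tilde z}_k&=(1-z_k-\tilde z_k)\sum_l\tilde w_{kl}\tilde z_l-\tilde d_k\tilde z_k.\end{aligned}\tag{2}$$

System (2) preserves the *southeast ordering*: raising $\mathbf z(0)$ and lowering $\tilde{\mathbf z}(0)$ raises $\mathbf z(t)$ and lowers $\tilde{\mathbf z}(t)$. This follows from the signs of the Jacobian, for any non-negative rates [1, Sec. V-A].

## III. Epidemic Models with Non-linear rates and their Realizations

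Following [1], the non-linear SIS model on $[0,1]^N$ is

$$\dot x_i=V_i(\mathbf x)\triangleq(1-x_i)f_i(\mathbf x)-q_i(\mathbf x), \tag{3}$$

with flow $\phi_t$. The non-linear bi-virus model on $\{\mathbf x,\mathbf y\ge\mathbf 0,\ \mathbf x+\mathbf y\le\mathbf 1\}$ is

$$\begin{aligned}\dot x_i&=(1-x_i-y_i)g_i(\mathbf x)-r_i(\mathbf x),\\ \dot y_i&=(1-x_i-y_i)h_i(\mathbf y)-s_i(\mathbf y).\end{aligned}\tag{4}$$

We assume throughout:

- **(H1)** All rates are non-negative and continuously differentiable on $[0,1]^N$, and vanish at $\mathbf 0$.
- **(H2)** The infection rates $f_i,g_i,h_i$ are non-decreasing in each variable. The recovery rates $q_i,r_i,s_i$ vanish when their $i$-th argument does.

These assumptions make the state spaces invariant. They hold for non-negative rates satisfying (A1)–(A3) of [1]. We call (3) *pairwise* if

$$f_i(\mathbf x)=\sum_{j\ne i}f_{ij}(x_j),\qquad f_{ij}(0)=0,\qquad q_i(\mathbf x)=q_i(x_i).$$

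To compare (3) with a linear network, choose disjoint non-empty sets $C_1,\dots,C_N$ of *visible* nodes, where $C_i$ consists of copies of node $i$. All other nodes are *hidden*. Given $\mathbf x$, start every node of $C_i$ at $x_i$, and start the hidden nodes in a fixed state that does not depend on $\mathbf x$. Denote the solution by $\mathbf z(t;\mathbf x)$.

**Definition III.1.** Model (3) is *realizable* if, for all $T,\eta>0$, there is such a linear SIS network with

$$|z_k(t;\mathbf x)-\phi_t(\mathbf x)_i|\le\eta\quad\text{for all } i,\ k\in C_i,\ t\in[0,T],\ \mathbf x\in[0,1]^N.$$

It is *realizable with a hidden competitor* if the same holds for networks (2) in which visible nodes have no Virus 2 initially and no incoming Virus 2 edges. Realizability of (4) is defined in the same way, using networks (2) and matching both viruses.

The size and rates of the network may depend arbitrarily on $T$ and $\eta$.

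## IV. Operator Concavity and the Single Virus Epidemic

### A. Operator Concavity: A Primer

A continuous function on $[0,\infty)$ acts on positive semidefinite matrices through their eigenvalues. It is *operator monotone*, *operator concave* or *operator convex* if the usual defining inequality holds in the semidefinite order, for matrices of every size. For example, $\sigma$ is operator monotone, while $x^k$ for $1\le k\le2$ and $1/(x+\gamma)$ for $\gamma>0$ are operator convex. We use the following classical results.

**Theorem IV.1** (Löwner; Bendat and Sherman; see [10], [11, Ch. V]).

(i) For continuous $\psi:[0,\infty)\to\mathbb R$ with $\psi(0)=0$, the following are equivalent: $\psi$ is operator monotone; $\psi$ is non-negative and operator concave; and

$$\psi(x)=bx+\int_{(0,\infty)}\frac{x}{x+\gamma}\,\nu(d\gamma) \tag{5}$$

for some $b\ge0$ and some positive measure $\nu$ with $\int(1+\gamma)^{-1}\nu(d\gamma)<\infty$.

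(ii) If $q$ is operator convex on $[0,\infty)$, then it is smooth on $(0,\infty)$, and $(q(x)-q(1))/(x-1)$ is operator monotone on $(0,\infty)$. ∎

### B. Realizability of SIS epidemic models

Let $\mathcal C_0$ be the smallest set of functions on $[0,\infty)^N$ that contains the coordinates and is closed under non-negative linear combinations and under $P\mapsto\sigma(P)$. Its members are finite branched continued fractions. Let $\mathcal C$ be the set of their uniform limits on $[0,1]^N$.

**Theorem IV.2** (General rates). Model (3) is realizable if and only if there are $\delta_i\ge0$ and $\Psi_i\in\mathcal C$ such that

$$V_i(\mathbf x)=(1-x_i)\Psi_i(\mathbf x)-\delta_ix_i\quad\text{for all } i. \tag{6}$$

In that case one copy of each node suffices, and the approximation can be made uniform over all initial states of the hidden nodes. ∎

For pairwise rates the criterion is explicit.

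**Theorem IV.3** (Pairwise rates). A pairwise model (3) is realizable if and only if

(i) every $f_{ij}$ extends to a non-negative operator concave function on $[0,\infty)$, and

(ii) every $q_i$ extends to an operator convex function on $[0,\infty)$. ∎

The difficult direction is necessity. If the visible nodes are held at $\mathbf x$ and the hidden nodes start healthy, the hidden state $\boldsymbol\zeta(t;\mathbf x)$ solves

$$\dot\zeta_l=(1-\zeta_l)(\mathbf W\boldsymbol\zeta+\mathbf B\mathbf x)_l-d_l\zeta_l,\qquad\boldsymbol\zeta(0)=\mathbf 0. \tag{7}$$

Here $\mathbf W$ contains the rates between hidden nodes, and $B_{lj}=\sum_{k\in C_j}w_{lk}$. Such a transient need not be operator concave in the input. A single node with no recovery already gives $1-e^{-tx}$. We must show that no arrangement of transients can sustain a response of this kind.

Given a set $\mathcal T$ of hidden nodes and $\lambda>0$, define

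$$\Gamma_l(\mathbf z;\mathbf x)=\sigma\!\left(\frac{(\mathbf W\mathbf z+\mathbf B\mathbf x)_l}{d_l+\lambda}\right)\ \ (l\in\mathcal T),\qquad\Gamma_l=0\ \ (l\notin\mathcal T).$$

The iterates of $\Gamma(\cdot\,;\mathbf x)$ from $\mathbf 0$ have coordinates in $\mathcal C_0$ and increase to a fixed point $\mathbf z^*(\mathbf x)$. This is the least equilibrium after we delete the nodes outside $\mathcal T$ and add $\lambda$ to each recovery rate.

**Lemma IV.4** (Transients and steady states). Let $\tau>0$, $0<\varepsilon<1$ and $\Lambda=1+(2/\varepsilon)\ln(1/\varepsilon)$. For every system (7) there are $\mathcal T$ and $\lambda$ such that, for all $\mathbf x\in[\varepsilon,1]^N$,

$$e^{-\varepsilon}\big[\boldsymbol\zeta(\tau;\mathbf x)-\boldsymbol\zeta((\Lambda+1)\tau;\varepsilon\mathbf 1)\big]\ \le\ \mathbf z^*(\mathbf x)\ \le\ \boldsymbol\zeta(\Lambda\tau;\mathbf x). \tag{8}$$

∎

*Sketch of the proof of necessity in Theorem IV.2.* A network that tracks (3) exerts nearly the same force of infection at the short times $\tau$ and $\Lambda\tau$. It also exerts little force when the input is $\varepsilon\mathbf 1$. Since $\Lambda$ does not depend on the network, (8) shows that this force is close to that of a steady state, and steady states are limits of continued fractions. Appendices B and C give the full proof.

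Edge directions matter for infection but not for recovery.

**Theorem IV.5** (Undirected networks). Consider a pairwise model in which $f_{ij}\not\equiv0$ exactly when $\{i,j\}$ is an edge of a connected undirected graph. It is realizable by undirected networks if and only if

(i) $f_{ij}(x)=\beta_{ij}x$ for all $i\ne j$, with $\pi_i\beta_{ij}=\pi_j\beta_{ji}$ for some $\pi_1,\dots,\pi_N>0$, and

(ii) every $q_i$ extends to an operator convex function on $[0,\infty)$. ∎

## V. Main results for the Bi-Virus model

### A. A hidden competitor

The southeast ordering forces the visible dynamics of Virus 1 to be cooperative. When Virus 2 stays hidden, there is no other constraint.

**Theorem V.1.** Model (3) is realizable with a hidden competitor if and only if $V$ is cooperative. ∎

This covers the non-negative single-virus rates allowed in [1], including recovery that is slowed by infected neighbors. It also covers convex and sigmoidal infection rates.

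### B. Two visible viruses

In (6), non-linear recovery is imitated by faster linear recovery combined with reinfection. When a competitor can occupy the recovered nodes first, this imitation fails. The next theorem shows that nothing can replace it.

**Theorem V.2.**

(i) Model (4) is realizable if and only if $r_i(\mathbf x)=\delta_ix_i$ and $s_i(\mathbf y)=\tilde\delta_iy_i$ for all $i$, with constants $\delta_i,\tilde\delta_i\ge0$.

(ii) It is realizable with initially healthy hidden nodes if and only if, in addition, all $g_i$ and $h_i$ belong to $\mathcal C$. ∎

The paper [1] closes by asking what probabilistic dynamics underlie its non-linear rates. One candidate is the exact Markov process of which (2) is the mean-field approximation. In this process each node is susceptible or carries one virus. A node $l$ carrying Virus 1 infects a susceptible node $k$ at rate $w_{kl}$ and recovers at rate $d_l$, and likewise for Virus 2.

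Start the hidden nodes healthy. Start the visible nodes independently, with each node of $C_i$ carrying Virus 1 with probability $x_i$ and Virus 2 with probability $y_i$. Call (4) *Markov realizable* if Definition III.1 holds for the infection probabilities of such processes.

**Theorem V.3.** Suppose that $r_i=r_i(x_i)$ and $s_i=s_i(y_i)$ are convex. If (4) is Markov realizable, then all $r_i$ and $s_i$ are linear. ∎

## VI. Examples, Discussion and Comparison to Literature

The logarithmic rate of [1] has the form (5), since

$$\ln(1+\alpha x)=\int_{1/\alpha}^\infty\frac{x}{x+\gamma}\,\frac{d\gamma}{\gamma}.$$

Differentiating (5) and applying the Cauchy–Schwarz inequality gives the necessary condition $2\psi'\psi'''\ge3(\psi'')^2$. The concave rate $1-e^{-\alpha x}$ violates it for every $\alpha>0$.

The recovery rate $(1+x)^k-1$, allowed in [1] for all $k\ge1$, meets our criterion exactly when $1\le k\le2$. Indeed, the proof of Theorem IV.3 writes any operator convex extension as $\delta x+(x-1)\psi(x)$ with $\psi$ as in (5). This function is analytic on $(0,\infty)$ and grows at most quadratically, which excludes $k>2$.

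Table I collects the consequences. It assumes a connected undirected contact graph for each virus, with $N\ge2$ and the same function on every edge.

**Table I. Realizability with initially healthy hidden nodes.**

| Infection | Recovery | One virus | One virus, undirected | Two viruses |
|---|---|---|---|---|
| $\ln(1+\alpha x)$ | linear (Case 2 of [1]) | yes | no | yes |
| $\ln(1+\alpha x)$ | $(1+x)^2-1$ (Case 3 of [1]) | yes | no | no |
| linear | $(1+x)^k-1$, $1<k\le2$ | yes | yes | no |
| linear | $(1+x)^k-1$, $k>2$ | no | no | no |
| $1-e^{-\alpha x}$ | linear | no | no | no |

In Case 3 of [1], each virus alone is a linear epidemic in disguise, but their competition is not. With a hidden competitor, the single-virus model in every row is realizable.

***Comparison to existing literature.*** The continued fraction form of SIS steady states appears in [12]. Closely related quadratic vector equations are known to have solutions that preserve the upper half-plane [13], which is the analytic counterpart of operator monotonicity. These results concern steady states. Lemma IV.4 is what allows us to draw conclusions about trajectories of arbitrary networks.

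Our constructions use the standard elimination of fast variables, as do [4], [5] and [8]. Theorem V.1 can be viewed as an exact counterpart, for competing viruses, of the mimicry described in [9]. Its proof builds monotone functions from thresholds and conjunctions, an idea familiar from monotone neural networks [14]. The proof of Theorem V.3 uses Harris's graphical construction [15].

## VII. Concluding Remarks

For pairwise single-virus models, the matrix versions of concavity and convexity decide whether non-linear rates can come from a hidden linear network. For two visible viruses, non-linear recovery has no such explanation.

Our results concern bounded time intervals and allow unrestricted weights and recovery rates. We have not studied how many hidden nodes a given accuracy requires. An analytic description of $\mathcal C$ in several variables, comparable to (5), also remains open.

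## Appendix A. Comparison and Fast Hidden Nodes

We use Kamke's comparison theorem: for a locally Lipschitz cooperative system, a subsolution that starts below a supersolution stays below it.

**Lemma A.1.** Let $\mathbf z,\mathbf z^1,\mathbf z^2$ be solutions in the unit cube of

$$\dot z_l=(1-z_l)(\mathbf W\mathbf z+\mathbf b(t))_l-d_lz_l,$$

with continuous non-negative inputs $\mathbf b,\mathbf b^1,\mathbf b^2$ respectively.

(i) If $\mathbf z(0)\le\mathbf z^1(0)+\mathbf z^2(0)$ and $\mathbf b\le\mathbf b^1+\mathbf b^2$, then $\mathbf z\le\mathbf z^1+\mathbf z^2$.

(ii) If $0<\theta\le1$, $\theta\mathbf z(0)\le\mathbf z^1(0)$ and $\theta\mathbf b\le\mathbf b^1$, then $\theta\mathbf z\le\mathbf z^1$.

(iii) If $\mathbf z(0)=\mathbf 0$ and $\mathbf b$ is constant, then $\mathbf z$ is non-decreasing in $t$.

*Proof.* Replace $1-z_l$ by its positive part, so that the system is cooperative on the whole non-negative orthant. Then $\mathbf z^1+\mathbf z^2$ is a supersolution for the input $\mathbf b$, which gives (i). Likewise $\theta\mathbf z$ is a subsolution for the input $\mathbf b^1$, which gives (ii). For (iii), apply (ii) with $\theta=1$ to $\mathbf z$ and its time shifts. ∎

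A *reservoir* is a pair of hidden nodes that infect each other with one virus at rate $2$, recover at rate $1$, start at level $1/2$, and have no other inputs. Its level is constant.

A *circuit* consists of reservoirs and a finite list of further hidden nodes. Each listed node obeys

$$\dot z=L[(1-z-\tilde z)u-z],\qquad\dot{\tilde z}=L[(1-z-\tilde z)v-\tilde z].$$

Here $u$ is a fixed non-negative linear combination of the Virus 1 levels of visible nodes, reservoirs and earlier nodes in the list, and $v$ is such a combination for Virus 2. The *steady value* of the node is $(u,v)/(1+u+v)$, computed recursively as a function of the visible state. The rates in the equations of the visible nodes do not depend on $L$.

**Lemma A.2.** As $L\to\infty$, the visible trajectories converge to those of the ODE obtained by replacing each listed node by its steady value. The convergence is uniform over $t\in[0,T]$ and over the initial states of the visible and listed nodes.

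*Proof.* Take any sequence $L\to\infty$ and any sequence of initial states. The visible velocities are bounded, so along a subsequence the visible trajectories converge uniformly.

Suppose that $e\in[0,1]$ satisfies $\dot e=L(a_L-b_Le)$ with $b_L\ge1$. Suppose also that $a_L,b_L$ converge locally uniformly on $(0,T]$ to continuous functions $a,b$ with $0\le a/b\le1$. If $a_L/b_L$ stays within $\eta$ of $a(t)/b(t)$ on $[t-h,t]$, then

$$|e(t)-a(t)/b(t)|\le\eta+e^{-Lh}.$$

Hence $e\to a/b$ locally uniformly on $(0,T]$.

Apply this to each listed node in turn: first to $z+\tilde z$, with $a_L=u+v$ and $b_L=1+u+v$, and then to $z$ and $\tilde z$, with $b_L=1$. Each node converges on $(0,T]$ to its steady value. By dominated convergence, the visible limit solves the reduced ODE. That ODE is Lipschitz, so its solutions are unique and depend continuously on the initial state. Since the sequences were arbitrary, the convergence is uniform. ∎

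## Appendix B. Proof of Lemma IV.4

Set

$$\lambda=\varepsilon/\tau,\qquad\mathcal T=\{l:\ \zeta_l(\Lambda\tau;\varepsilon\mathbf 1)<\zeta_l(\tau;\mathbf 1)\},$$

and fix $\mathbf x\in[\varepsilon,1]^N$.

*Upper bound.* For $l\in\mathcal T$, Lemma A.1(ii) gives

$$\varepsilon\zeta_l(\Lambda\tau;\mathbf x)\le\zeta_l(\Lambda\tau;\varepsilon\mathbf 1)<\zeta_l(\tau;\mathbf 1)\le\varepsilon^{-1}\zeta_l(\tau;\mathbf x). \tag{9}$$

Let $\mu(t)=e^{\lambda(\Lambda\tau-t)}$, so that $\mu(\tau)=\varepsilon^{-2}$ and $\mu(\Lambda\tau)=1$. Define

$$v_l=\min_{\tau\le t\le\Lambda\tau}\mu(t)\zeta_l(t;\mathbf x)\ \ (l\in\mathcal T),\qquad v_l=0\ \ (l\notin\mathcal T).$$

Fix $l\in\mathcal T$. By (9), the minimum is attained at some $t_l>\tau$. The left derivative there is non-positive, so $\dot\zeta_l(t_l;\mathbf x)\le\lambda\zeta_l(t_l;\mathbf x)$. Put $u=(\mathbf W\boldsymbol\zeta(t_l;\mathbf x)+\mathbf B\mathbf x)_l$. By (7), this inequality is equivalent to

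$$\sigma\big(u/(d_l+\lambda)\big)\le\zeta_l(t_l;\mathbf x).$$

The definition of $\mathbf v$ gives $\mathbf v\le\mu(t_l)\boldsymbol\zeta(t_l;\mathbf x)$ in every coordinate. Since $\mu(t_l)\ge1$,

$$\Gamma_l(\mathbf v;\mathbf x)\le\sigma\!\left(\frac{\mu(t_l)u}{d_l+\lambda}\right)\le\mu(t_l)\,\sigma\!\left(\frac{u}{d_l+\lambda}\right)\le v_l.$$

Thus $\Gamma(\mathbf v;\mathbf x)\le\mathbf v$, and all iterates from $\mathbf 0$ lie below $\mathbf v$. It follows that $\mathbf z^*(\mathbf x)\le\mathbf v\le\boldsymbol\zeta(\Lambda\tau;\mathbf x)$.

*Lower bound.* For $l\notin\mathcal T$ and $0\le t\le\tau$, Lemma A.1 and the definition of $\mathcal T$ give

$$\zeta_l(t;\mathbf x)\le\zeta_l(\tau;\mathbf 1)\le\zeta_l(\Lambda\tau+t;\varepsilon\mathbf 1). \tag{10}$$

Taking $t=\tau$ proves the lower bound outside $\mathcal T$.

Now consider the subsystem on $\mathcal T$, treating infection from the other nodes as input. Let $\boldsymbol\zeta^\circ$ be its solution from $\mathbf 0$ with input $\mathbf B\mathbf x$ alone. By (10), on $[0,\tau]$ the input of $\boldsymbol\zeta(t;\mathbf x)$ is at most the sum of the inputs of $\boldsymbol\zeta^\circ(t)$ and $\boldsymbol\zeta(\Lambda\tau+t;\varepsilon\mathbf 1)$. Lemma A.1(i) therefore gives, on $\mathcal T$,

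$$\boldsymbol\zeta(\tau;\mathbf x)\le\boldsymbol\zeta^\circ(\tau)+\boldsymbol\zeta((\Lambda+1)\tau;\varepsilon\mathbf 1).$$

Finally, let $\boldsymbol\omega(t)=e^{-\lambda t}\boldsymbol\zeta^\circ(t)$, extended by zero outside $\mathcal T$. For $l\in\mathcal T$,

$$\dot\omega_l\le(1-\omega_l)(\mathbf W\boldsymbol\omega+\mathbf B\mathbf x)_l-(d_l+\lambda)\omega_l.$$

The vector $\mathbf z^*(\mathbf x)$ is an equilibrium of the corresponding equation. Comparison gives $e^{-\varepsilon}\boldsymbol\zeta^\circ(\tau)\le\mathbf z^*(\mathbf x)$ on $\mathcal T$, which completes the proof. ∎

## Appendix C. Proofs of the Theorems in Section IV-B

**Proof of Theorem IV.2.**

*Sufficiency.* Approximate each $\Psi_i$ uniformly by some $P_i\in\mathcal C_0$. Since $V$ is Lipschitz, Grönwall's inequality shows that the flow changes arbitrarily little on $[0,T]$. Build a circuit without Virus 2 or reservoirs, with one node for each occurrence of $\sigma$ in the $P_i$. Give visible node $i$ the recovery rate $\delta_i$ and the force of infection whose steady value is $P_i$. Lemma A.2 applies.

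*Necessity.* Fix $T>0$ and take networks, indexed by $n$, whose errors tend to zero. We may assume that their hidden nodes start healthy. Indeed, by Lemma A.1, making them healthy lowers $\mathbf z(t;\mathbf x)$ by at most the original $\mathbf z(t;\mathbf 0)$. The visible coordinates of the latter tend to zero, because $\phi_t(\mathbf 0)=\mathbf 0$.

*Step 1: identifying the force of infection.* Let $u_i^n(t;\mathbf x)$ and $d_i^n$ be the averages over $C_i$ of the force of infection and the recovery rate. By (1), the force at node $k$ equals $(\dot z_k+d_kz_k)/(1-z_k)$. Take $\mathbf x\in(0,1)^N$ and write $x_i(t)=\phi_t(\mathbf x)_i$. For small fixed $t$, as $n\to\infty$,

$$\int_0^tu_i^n\,ds=\ln\frac{1-x_i}{1-x_i(t)}+o(1)+d_i^n\left(\int_0^t\frac{x_i(s)}{1-x_i(s)}\,ds+o(1)\right). \tag{11}$$

Lemma A.1(ii) gives $u_i^n(s;\frac12\mathbf 1)\le2u_i^n(s;\frac14\mathbf 1)$. Suppose that $d_i^n\to\infty$ along a subsequence. Integrate this inequality, divide by $td_i^n$, and let $n\to\infty$ and then $t\downarrow0$. By (11) we obtain $1\le2/3$, which is false.

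We may therefore assume that $d_i^n\to\delta_i<\infty$ for every $i$. On $(0,1)^N$ define

$$\Psi_i(\mathbf x)=\frac{V_i(\mathbf x)+\delta_ix_i}{1-x_i}.$$

Then $\Psi_i(\varepsilon\mathbf 1)\to0$ as $\varepsilon\downarrow0$, and (11) becomes

$$\int_0^tu_i^n(s;\mathbf x)\,ds\longrightarrow\int_0^t\Psi_i(\phi_s(\mathbf x))\,ds. \tag{12}$$

*Step 2: holding the visible nodes fixed.* When the visible nodes are held at $\mathbf x$, the average force on $C_i$ is

$$\rho_i^n(t;\mathbf x)=\mathbf c_i\cdot\boldsymbol\zeta(t;\mathbf x)+(\mathbf M\mathbf x)_i,$$

where, with $m_i=|C_i|$,

$$(\mathbf c_i)_l=\frac1{m_i}\sum_{k\in C_i}w_{kl},\qquad M_{ij}=\frac1{m_i}\sum_{k\in C_i,\,l\in C_j}w_{kl}.$$

Fix $\mathbf x\in(0,1)^N$ and $\theta\in(0,1)$. There is an initial time interval on which, for all large $n$, every node of every $C_j$ in the original network stays in $[\theta x_j,x_j/\theta]$. On that interval, Lemma A.1(ii) gives $\theta u_i^n\le\rho_i^n\le u_i^n/\theta$. Since $\rho_i^n$ is non-decreasing in time, for small $t$,

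$$\frac\theta t\int_0^tu_i^n\,ds\le\rho_i^n(t;\mathbf x)\le\frac1{\theta t}\int_t^{2t}u_i^n\,ds.$$

As $\theta$ was arbitrary, (12) yields

$$\lim_{t\downarrow0}\ \limsup_{n\to\infty}|\rho_i^n(t;\mathbf x)-\Psi_i(\mathbf x)|=0. \tag{13}$$

*Step 3: passing to steady states.* For $p\ge1$, let $\varepsilon=2^{-p}$ and $X_p=\{\varepsilon,2\varepsilon,\dots,1-\varepsilon\}^N$. Let $\Lambda$ be as in Lemma IV.4. By (13), we can choose $\tau$ and then $n$ so that $|\rho_i^n(t;\mathbf x)-\Psi_i(\mathbf x)|\le\varepsilon$ for all $i$, all $\mathbf x\in X_p$ and all $t\in\{\tau,\Lambda\tau,(\Lambda+1)\tau\}$.

Apply Lemma IV.4 to this network and put

$$P_i^p(\mathbf x)=\mathbf c_i\cdot\mathbf z^*(\mathbf x)+(\mathbf M\mathbf x)_i. \tag{14}$$

For $\mathbf x\in X_p$, (8) gives

$$e^{-\varepsilon}\big[\Psi_i(\mathbf x)-\Psi_i(\varepsilon\mathbf 1)-2\varepsilon\big]\le P_i^p(\mathbf x)\le\Psi_i(\mathbf x)+\varepsilon.$$

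Replacing $\mathbf z^*$ by a sufficiently late iterate of $\Gamma$ gives $Q_i^p\in\mathcal C_0$ within $\varepsilon$ of $P_i^p$ on $X_p$. Both sequences converge to $\Psi_i$ at every dyadic point of $(0,1)^N$.

Members of $\mathcal C_0$ and their pointwise limits are non-decreasing and subadditive. Any such function $P$ satisfies

$$|P(\mathbf x)-P(\mathbf x')|\le P(h\mathbf 1)\quad\text{when }\|\mathbf x-\mathbf x'\|\le h.$$

For dyadic $h\in(0,1)$, the right side tends to $\Psi_i(h\mathbf 1)$ along either sequence, and this tends to zero with $h$. Both sequences therefore converge uniformly on $[0,1]^N$ to a continuous extension of $\Psi_i$. Hence $\Psi_i\in\mathcal C$, and (6) holds on the closed cube by continuity. ∎

**Proof of Theorem IV.3.** We begin with two observations.

(a) A function of the form (5) is a uniform limit on $[0,1]$ of finite sums $\sum c\,\sigma(ax)$ with $a,c>0$. To see this, truncate $\nu$ to a compact subinterval of $(0,\infty)$, take Riemann sums, and use $K\sigma(x/K)\to x$ for the linear term.

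(b) The restriction of any $\Psi\in\mathcal C$ to a coordinate axis extends to a function of the form (5). Indeed, restrictions of members of $\mathcal C_0$ are operator monotone on $[0,\infty)$, since non-negative combinations and compositions preserve this property. They are also concave and vanish at $0$, so on $[1,\infty)$ their Lipschitz constants are bounded by their values at $1$. A sequence converging uniformly on $[0,1]$ thus has a subsequence converging locally uniformly on $[0,\infty)$. The limit is operator monotone, and Theorem IV.1(i) applies.

Suppose the model is realizable. Setting $x_i=1$ in (6) gives $\delta_i=q_i(1)$. Hence, for $x_i<1$,

$$\Psi_i(\mathbf x)=\sum_{j\ne i}f_{ij}(x_j)+\psi_i(x_i),\qquad\psi_i(x)=\frac{q_i(x)-q_i(1)}{x-1}-q_i(1). \tag{15}$$

Note that $\psi_i(0)=0$. By (b), every $f_{ij}$ and $\psi_i$ extends to a function of the form (5). This proves (i). Moreover, $q_i(x)=\delta_ix+(x-1)\psi_i(x)$. This formula defines an operator convex function on $[0,\infty)$, because $x^2-x$ and

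$$\frac{x(x-1)}{x+\gamma}=x-(\gamma+1)+\frac{\gamma(\gamma+1)}{x+\gamma}$$

are operator convex. This proves (ii).

Conversely, assume (i) and (ii). By Theorem IV.1, the functions $f_{ij}$ and $\psi_i$ in (15) have the form (5). By (a), $\Psi_i\in\mathcal C$. Thus (6) holds with $\delta_i=q_i(1)$, and Theorem IV.2 applies. ∎

**Proof of Theorem IV.5.**

*Necessity.* Condition (ii) follows from Theorem IV.3. For (i), consider the functions (14) constructed from undirected networks. Now $\mathbf W$ is symmetric, $m_i\mathbf c_i$ is the $i$-th column of $\mathbf B$, and $m_iM_{ij}=m_jM_{ji}$.

The map $\mathbf z^*$ is non-decreasing and satisfies $\mathbf z^*(\theta\mathbf x)\ge\theta\mathbf z^*(\mathbf x)$ for $0<\theta\le1$, since the iterates of $\Gamma$ have these properties. Hence on $(0,1)^N$ it is continuous and has constant support. Restrict all hidden indices to this support. There $\mathbf z^*$ solves

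$$(d_l+\lambda)\frac{z_l}{1-z_l}-(\mathbf W\mathbf z)_l=(\mathbf B\mathbf x)_l.$$

The Jacobian of the left side is the symmetric matrix

$$\mathbf J=\operatorname{diag}\big((d_l+\lambda)/(1-z_l^*)^2\big)-\mathbf W.$$

Its off-diagonal entries are non-positive, and all entries of $\mathbf J\mathbf z^*$ are positive. Thus $\mathbf J\operatorname{diag}(\mathbf z^*)$ is strictly diagonally dominant, and $\mathbf J$ is invertible. The implicit function theorem gives

$$m_i\,\partial_jP_i^p=(\mathbf B^T\mathbf J^{-1}\mathbf B)_{ij}+m_iM_{ij}=m_j\,\partial_iP_j^p.$$

Pass to a subsequence in $p$ along which $m_i/(m_i+m_j)\to a_{ij}$ for every edge $\{i,j\}$. Since $P_i^p\to\Psi_i$ uniformly, we can take limits in the sense of distributions. By (15),

$$a_{ij}f_{ij}'(x_j)=(1-a_{ij})f_{ji}'(x_i)\quad\text{for all }x_i,x_j\in(0,1).$$

Neither derivative vanishes identically. Therefore $0<a_{ij}<1$, and the two derivatives are positive constants $\beta_{ij},\beta_{ji}$. By connectedness, the limits $\pi_i=\lim m_i/m_1$ exist in $(0,\infty)$. They satisfy $\pi_i\beta_{ij}=\pi_j\beta_{ji}$.

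*Sufficiency.* Join the visible nodes with rates $\beta_{ij}$ and give them recovery rates $q_i(1)$. Approximate $\psi_i$ by a sum $\sum c\,\sigma(ax_i)$ as in (a). For each term, add a hidden node $l$ with $w_{li}=La$, $w_{il}=c$ and $d_l=L$. By Lemma A.2 and Grönwall's inequality, these networks realize the model.

Put $\pi_l=\pi_ic/(La)$ for this hidden node. Then $\pi_kw_{kl}=\pi_lw_{lk}$ for all pairs of nodes. Perturb the $\pi_k$ to positive rationals while keeping these products fixed. This changes the rates arbitrarily little. Choose positive integers $m_k$ proportional to $\pi_k$, and replace each node $k$ by $m_k$ copies. Let each copy of $l$ infect each copy of $k$ at rate $w_{kl}/m_l$. The new network is undirected, and every copy follows the trajectory of its original. ∎

## Appendix D. Proofs of the Results in Section V

**Lemma D.1.** Let $\Psi:[0,1]^N\to\mathbb R$ be continuous and non-decreasing, with $\Psi(\mathbf 0)=0$. Then $\Psi$ is a uniform limit of steady Virus 1 forces of infection produced by circuits that exchange only Virus 1 with the visible nodes.

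*Proof.* Consider the smallest pair of convex cones of functions $(\mathcal U_0,\mathcal V_0)$, both containing $0$, such that $x_j\in\mathcal U_0$, $1\in\mathcal V_0$, and

$$\frac u{1+u+v}\in\mathcal U_0,\qquad\frac v{1+u+v}\in\mathcal V_0\qquad(u\in\mathcal U_0,\ v\in\mathcal V_0).$$

Every member of $\mathcal U_0$ is a steady force of the required kind, with a Virus 2 reservoir supplying the constant. The uniform closures $\mathcal U,\mathcal V$ obey the same rules. We show that $\Psi\in\mathcal U$.

Taking $v=0$ shows that $\mathcal U$ is closed under $\sigma$. For $u,u'\in\mathcal U$ and $c>0$, we have

$$\frac1{c+u}=\lim_{\varepsilon\downarrow0}\frac1{c\varepsilon}\cdot\frac{\varepsilon}{1+u/c+\varepsilon}\in\mathcal V,$$

and consequently

$$u'(c+u)=\lim_{K\to\infty}\frac{Ku'}{1+u'+K/(c+u)}\in\mathcal U.$$

Letting $c\downarrow0$ shows that $\mathcal U$ is closed under products.

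Fix $c\ge0$ and $\eta>0$. Let $E_0=\{\Psi\le c\}$ and $E_1=\{\Psi\ge c+\eta\}$. Each $\mathbf a\in E_1$ is non-zero, and we can choose $\theta\in(0,1)$ with $\Psi(\theta^2\mathbf a)>c$. For integers $p\ge1$, define

$$u_{\mathbf a,p}(\mathbf x)=\prod_{j:\,a_j>0}\sigma\big((x_j/(\theta a_j))^p\big)\in\mathcal U.$$

Every $\mathbf x\in E_0$ has a coordinate with $x_j<\theta^2a_j$, so $u_{\mathbf a,p}\le\theta^p$ on $E_0$. On a neighborhood of $\mathbf a$ that does not depend on $p$, we have $u_{\mathbf a,p}\ge2^{-N}$.

Cover $E_1$ by finitely many such neighborhoods, and let $u_p$ be the sum of the corresponding functions. Then $\chi_{c,p}=\sigma(pu_p)\in\mathcal U$ takes values in $[0,1]$. As $p\to\infty$, it tends uniformly to $0$ on $E_0$ and to $1$ on $E_1$.

Sum $\eta\chi_{c,p}$ over the levels $c=0,\eta,2\eta,\dots$ not exceeding $\Psi(\mathbf 1)$. For large $p$, the sum is within $2\eta$ of $\Psi$. ∎

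**Proof of Theorem V.1.** Suppose (3) is realizable with a hidden competitor. By the southeast ordering, $\mathbf x\le\mathbf x'$ implies $\phi_t(\mathbf x)\le\phi_t(\mathbf x')$. If also $x_i=x_i'$, differentiation at $t=0$ gives $V_i(\mathbf x)\le V_i(\mathbf x')$. So $V$ is cooperative.

Conversely, let $V$ be cooperative with Lipschitz constant $K$. Then $V_i+Kx_i$ is non-decreasing in every variable and vanishes at $\mathbf 0$. For $\eta>0$, the same is true of the Lipschitz function

$$\Psi_i^\eta(\mathbf x)=\frac{V_i(\mathbf x)+Kx_i}{\max(1-x_i,\eta)}.$$

The field $V_i^\eta=(1-x_i)\Psi_i^\eta-Kx_i$ leaves the cube invariant. It satisfies $V_i^\eta\le V_i$, with equality when $x_i\le1-\eta$.

Let $\mathbf x(t)$ and $\mathbf x^\eta(t)$ be trajectories of $V$ and $V^\eta$ from the same point, and let $\Delta=\|\mathbf x-\mathbf x^\eta\|$. Suppose that $\Delta>\eta$ at some time. If $x_i^\eta-x_i=\Delta$, this difference has derivative at most $K\Delta$, because $V_i^\eta\le V_i$. If $x_i-x_i^\eta=\Delta$, then $x_i^\eta<1-\eta$, so $V_i^\eta(\mathbf x^\eta)=V_i(\mathbf x^\eta)$ and the same bound holds. Hence $\Delta(t)\le\eta e^{Kt}$.

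It therefore suffices to realize each $V^\eta$. Give the visible nodes recovery rate $K$, and apply Lemma D.1, Grönwall's inequality and Lemma A.2. ∎

**Proof of Theorem V.2.**

(i) If the recovery rates are linear, apply Lemma D.1 to the $g_i$. Using separate hidden nodes and exchanging the roles of the viruses, apply it to the $h_i$. Lemma A.2 and Grönwall's inequality give realizability.

Conversely, take networks whose errors tend to zero, and fix $i$. Let $u^n(t;\mathbf x,\mathbf y)$ and $d^n$ be the averages over $C_i$ of the Virus 1 force of infection and recovery rate. The southeast ordering gives

$$0\le u^n(t;\mathbf x,\mathbf y)\le u^n(t;\mathbf x,\mathbf 0). \tag{16}$$

Suppose that $x_i+y_i<1$, and let $x_i(t)$ denote the corresponding coordinate of the solution of (4). Integrate the first equation of (2) and average over $C_i$. For any $\theta\in(0,1)$, small $t$ and large $n$, the quantity $(1-x_i-y_i)\int_0^tu^n\,ds$ lies between $\theta$ and $1/\theta$ times

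$$x_i(t)-x_i+o(1)+d^n\left(\int_0^tx_i(s)\,ds+o(1)\right).$$

Suppose that $d^n\to\infty$ along a subsequence. Divide by $td^n$ and let $n\to\infty$, $t\downarrow0$ and $\theta\uparrow1$, in that order. Then (16) gives

$$\frac{x_i}{1-x_i-y_i}\le\frac{x_i}{1-x_i},$$

which is false when $x_i,y_i>0$.

We may therefore assume that $d^n\to\delta_i<\infty$. Dividing by $t$ and taking the same limits gives

$$0\le g_i(\mathbf x)+\frac{\delta_ix_i-r_i(\mathbf x)}{1-x_i-y_i}\le g_i(\mathbf x)+\frac{\delta_ix_i-r_i(\mathbf x)}{1-x_i}.$$

The middle expression stays bounded as $y_i\uparrow1-x_i$. Hence $r_i(\mathbf x)=\delta_ix_i$ for $x_i<1$, and by continuity everywhere. The argument for $s_i$ is symmetric.

(ii) With healthy hidden nodes and $\mathbf y=\mathbf 0$, Virus 2 is absent for all time. Theorem IV.2 then applies to the field $(1-x_i)g_i-\delta_ix_i$. Setting $x_i=1$ identifies the constant in (6) with $\delta_i$, so $g_i=\Psi_i\in\mathcal C$. Likewise $h_i\in\mathcal C$.

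For the converse, use the circuits from the proof of Theorem IV.2, with separate hidden nodes for each virus, and apply Lemma A.2 and Grönwall's inequality. ∎

**Proof of Theorem V.3.** Construct the process from independent Poisson processes of infection arrows and recovery marks, with a separate family for each virus. Fix $i$, a node $k\in C_i$ and $t>0$.

Let $A_1$ be the set of visible nodes $l$ for which some forward path from $(l,0)$ to $(k,t)$ follows Virus 1 arrows and avoids Virus 1 recovery marks. Define $A_2$ in the same way for Virus 2. Then $A_1$, $A_2$ and the initial configuration are independent.

Let $F_j$ be the event that no node of $A_j$ initially carries Virus $j$. Since the hidden nodes start healthy, on $F_j$ the node $k$ does not carry Virus $j$ at time $t$. The converse holds when the other virus is absent.

Start from $(\mathbf x,\mathbf y)=(a\mathbf 1,(1-a)\mathbf 1)$ with $0<a<1$, and put $e_j=\mathbb P(A_j=\emptyset)$. The events $\{A_1=\emptyset\}\cap F_2$ and $F_1\cap\{A_2=\emptyset\}$ each imply that $k$ is susceptible at time $t$. Their intersection is $\{A_1=A_2=\emptyset\}$. By independence,

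$$\mathbb P(k\text{ is susceptible at time }t)\ge e_1\mathbb P(F_2)+e_2\mathbb P(F_1)-e_1e_2. \tag{17}$$

The numbers $e_1$, $e_2$, $\mathbb P(F_1)$ and $\mathbb P(F_2)$ are the probabilities that $k$ is susceptible at time $t$ when the process starts from $(\mathbf 1,\mathbf 0)$, $(\mathbf 0,\mathbf 1)$, $(a\mathbf 1,\mathbf 0)$ and $(\mathbf 0,(1-a)\mathbf 1)$, respectively. Along realizing networks they converge to the values given by (4). As $t\downarrow0$, those values are

$$r_i(1)t+o(t),\qquad s_i(1)t+o(t),\qquad1-a+O(t),\qquad a+O(t).$$

The limit of the left side of (17) is $[r_i(a)+s_i(1-a)]t+o(t)$. Therefore

$$r_i(a)+s_i(1-a)\ge a\,r_i(1)+(1-a)\,s_i(1).$$

Convexity and (H1) give $r_i(a)\le a\,r_i(1)$ and $s_i(1-a)\le(1-a)s_i(1)$. Both must be equalities for every $a$, so $r_i$ and $s_i$ are linear. ∎
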